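\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Quantile Randomized Kaczmarz with Summable Subsample Sizes and Nearly the Oracle Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile Kaczmarz methods solve a linear system $A\ve x=\ve b$ from sparsely corrupted measurements $\ve b+\ve c$ by inspecting a subsample of the residual before every projection. The best known infinite-horizon guarantee uses logarithmically many rows per iteration and requires a spectral gap condition. We give a variant for which, after one initial pass, the expected \emph{total} number of subsampled rows over the infinite run is finite. It converges linearly in expectation on every matrix for which $\ell_1$ regression corrects the given number of errors. Except in low dimension, its rate can be made arbitrarily close to the rate guaranteed for Randomized Kaczmarz with an oracle that flags the corrupted rows. All bounds are uniform in the corruption values. We also determine the exact sampling threshold of the unmodified sQRK algorithm of Haddock, Ma and Rebrova, and remove the sampling rate from their convergence bound.
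\end{abstract}

\section{Introduction}
Large collections of measurements usually contain some that are badly wrong. Sensors fail, records are damaged, and data may be altered on purpose. When the data cannot be checked by hand, the solver has to cope with these errors itself.

Row-action methods are attractive at this scale because a step touches only one equation. Their robust versions use residual statistics to decide which equations to trust, and this has two costs. Gathering the statistics requires extra rows at every step, and discarding large residuals also discards the most informative correct equations. We show that the first cost need only be paid finitely often, and that the second can be made negligible.

\section{Problem setup and related literature}
Let $A\in\mathbb R^{m\times n}$ have full column rank and unit rows $\ve a_i$. We observe $\hat{\ve b}=A\ve x+\ve c$, where $\ve c$ is fixed and arbitrary with at most $s=\beta m\ge1$ nonzero entries, $s$ an integer. Let $C=\operatorname{supp}(\ve c)$ and $G=[m]\setminus C$. Write $A_S$ for the rows indexed by $S$, $\sigma_{\max}=\sigma_{\max}(A)$, and
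\[
\sigma_{[j]}=\min_{|S|=j}\ \min_{\|\ve z\|=1}\|A_S\ve z\|.
\]

Randomized Kaczmarz (RK) projects onto a uniformly chosen equation. Suppose an oracle told it to skip the step whenever the chosen row is in $C$. The argument of Strohmer and Vershynin \cite{SV} would then give
\begin{equation}\label{eq:oracle}
\E\|\ve x_k-\ve x\|^2\le(1-\rho_*)^k\|\ve x_0-\ve x\|^2,\qquad \rho_*=\sigma_{\min}^2(A_G)/m,
\end{equation}
with equality if $A_G^TA_G$ is a multiple of the identity. We call $\rho_*$ the \emph{oracle rate}. In general, rate $\lambda$ means contraction factor $1-\lambda$.

Quantile RK \cite{HNRS} replaces the oracle by a comparison with the $q$-quantile of all $m$ residuals. Steinerberger \cite{Ste} analyzed it for deterministic matrices. Haddock, Ma and Rebrova \cite{HMR} studied the method sQRK, which uses a sample of $\alpha m$ rows. For $\alpha\min(q,1-q)>\beta$, their main theorem gives the rate
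\begin{equation}\label{eq:hmr}
\lambda_{\rm HMR}=\frac{\big(1-\frac{\beta}{\alpha q}\big)\sigma^2_{[(\alpha q-\beta)m]}-\sigma_{\max}^2\big(2\sqrt{\omega_\alpha}+\omega_\alpha\big)}{\alpha qm},
\qquad \omega_\alpha=\frac{\beta}{\alpha(1-q)-\beta},
\end{equation}
whenever this number is positive. The case $\alpha=1$ is the bound of \cite{Ste}.

Later work reduced the sample size. For small $\beta$ and Gaussian-like matrices, Cai, Chen, Ma and Wu \cite{CCMW} showed that order $\log T/\log(1/\beta)$ fresh rows per step are necessary and sufficient for $T$ iterations to succeed with high probability. See \cite{stream} for streaming systems and \cite{QkL} for general losses. The closest result to ours is due to Chen, Liu, Needell and Yuan \cite{CLNY}. They take quantiles over the blocks of a fixed random partition, with $O(\log m/\log(1/\beta))$ rows per block. Provided at most a $(1-q)/2$ fraction of each block is corrupted, their Theorem 3.4 gives, for all $k$, the rate
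\begin{equation}\label{eq:clny}
\lambda_{\rm CLNY}=\frac1m\Big[\Big(\frac12-\frac\beta q\Big)\sigma^2_{[\lceil qm/2\rceil]}-\sigma_{\max}^2\Big(\frac{2\beta}{1-q}+2\sqrt{\frac{2\beta}{1-q}}\Big)\Big]
\end{equation}
when it is positive. They also show that their algorithm needs blocks of logarithmic size.

Other approaches maintain a whitelist of rows \cite{SHR}, or sample with weights computed from the full residual \cite{weighted}. The one-step bound of \cite{weighted} involves $\sigma_{\min}(A_G)$ and an error term that vanishes once a threshold excludes all corrupted rows. Stochastic subgradient methods with geometrically decaying steps use one row per step and converge linearly on the $\ell_1$ loss \cite{XLY,DDC,JNR}, at rates governed by the sharpness of that loss.

Our main result, Theorem~\ref{thm:main}, improves on \eqref{eq:hmr} and \eqref{eq:clny} in three ways. The subsample sizes are summable over the whole run. The hypothesis is strictly weaker and does not restrict the condition number. The rate is $(1-\delta)\rho_*$ for any chosen $\delta\in(0,1)$, once $n$ exceeds an explicit constant. The algorithm has to be modified to achieve this, and it takes bounds on the matrix as inputs. Theorem~\ref{thm:sqrk} shows how far the sampling rate can be lowered without any modification.

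\section{Tracked Quantile Randomized Kaczmarz}
Our hypothesis is the $\ell_1$ null space property: for some $\eps\in(0,1/3]$,
\begin{equation}\label{eq:nsp}
\|A_S\ve z\|_1\le\tfrac{1-\eps}{2}\|A\ve z\|_1\qquad\text{for all }\ve z\text{ and all }|S|\le\beta m.
\end{equation}
Such an $\eps$ exists exactly when $\ve x$ is the unique minimizer of $\|A\ve z-\hat{\ve b}\|_1$ for every $\beta m$-sparse $\ve c$ (see \cite[Ch.~4]{FR}). Taking $S$ to index the largest entries shows that $\beta\le(1-\eps)/2$.

Fix $\delta\in(0,1)$ and set $\nu=\beta\eps^2/8$. The method takes numbers $\rho\in(0,\nu/2]$, $\mu\in(0,\nu]$ and $h>0$ such that, for all unit vectors $\ve z$,
\begin{equation}\label{eq:par}
\frac{\|A_G\ve z\|^2}{m}\ge\rho,\qquad
\frac{\|A\ve z\|_1}{m}\ge\mu,\qquad
\frac1m\sum_{i=1}^m\langle\ve a_i,\ve z\rangle^2\,\one\{|\langle\ve a_i,\ve z\rangle|>h\}\le\frac{\delta\rho}{8}.
\end{equation}
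These put no further restriction on $A$, since \eqref{eq:nsp} implies $\rho_*>0$ and $h=1$ is always allowed. Define
\[
\lambda=(1-\delta)\rho,\quad p=(1+\eps)\beta,\quad \eta=\frac\eps4,\quad
\kappa=\frac{\delta\eps^4}{2},\quad \theta=\frac{\eps}{70},\quad
\zeta=\frac{\sqrt\kappa\,\theta\mu^2}{4h^2}.
\]
Note that $\eta p\le1/24$, $\nu\le1/144$ and $\kappa\le1/162$.

Algorithm~\ref{alg} keeps a point $\ve z$, with residuals $r_i=\langle\ve a_i,\ve z\rangle-\hat b_i$, and a scalar $g>0$ that tracks their size. A \emph{move} along row $i$ with step $t$ is the update
\begin{equation}\label{eq:move}
\ve z_+=\ve z-t\ve a_i,\qquad g_+^2=\tilde g^2+\nu t^2,\qquad
\text{where }\ \tilde g^2=g^2\big(1+\eta(y_i-p)\big),\quad y_i=\min\Big\{\frac{\beta|r_i|}{g},1\Big\}.
\end{equation}
The update from $g^2$ to $\tilde g^2$ has no drift when $g/\beta$ is the $(1-p)$-quantile of $|r_i|/U$, where $i$ is a uniform row and $U$ is uniform on $[0,1]$. It is a smoothed form of multiplicative quantile tracking \cite{YH}.

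\begin{algorithm}
\caption{Tracked Quantile Randomized Kaczmarz}\label{alg}
\begin{algorithmic}[1]
\State $\ve z=\ve x_0$, \ $w=\frac1m\times$ (sum of the $m-s$ smallest $|r_i|$); if $w=0$, return $\ve x_0$
\State $g=\sqrt\nu\,w$, \ $\Gamma_0=\sqrt\lambda\,w/(3h)$
\For{$k=0,1,2,\dots$}
  \While{$g>\zeta\Gamma_k$}
    \State Sample $i\sim\mathrm{Unif}[m]$; move with $t=\kappa\eps^{-2}g\operatorname{sgn}(r_i)$ \Comment{auxiliary move}
  \EndWhile
  \State Sample $i\sim\mathrm{Unif}[m]$; move with $t=r_i\one\{|r_i|\le\Gamma_k\}$ \Comment{projection move}
  \State $\ve x_{k+1}=\ve z$, \ $\Gamma_{k+1}=\sqrt{1-\lambda}\,\Gamma_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $D_k$ be the number of auxiliary moves in iteration $k$. That iteration reads $1+D_k$ rows, so $D_k$ plays the role of the subsample size. The sign steps are borrowed from QuantileSGD \cite{HNRS}. Geometric schedules are classical for step sizes \cite{Gof}, and shrinking hard thresholds appear in robust PCA \cite{NNSAJ}.

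We also consider sQRK itself \cite{HMR}. It samples a uniform set of $D=\alpha m$ distinct rows, accepts the $qD$ with smallest $|r_i|$ (ties broken by index), and projects onto a uniformly chosen accepted row. Throughout, $0<q<1$, and $qm$, $D$ and $qD$ are positive integers.

\section{Theoretical Guarantees}
We state both theorems first. For Theorem~\ref{thm:main}, Lemma~\ref{lem:track} controls the tracked quantile and Lemma~\ref{lem:move} combines it with the error in one potential. Lemmas~\ref{lem:aux} and~\ref{lem:proj} treat the two kinds of moves, and Lemma~\ref{lem:budget} bounds the total effect of the corrupted rows. Theorem~\ref{thm:sqrk} rests on Lemma~\ref{lem:accept}.

\begin{theorem}\label{thm:main}
Let $A$ be row-normalized with full column rank, let $\|\ve c\|_0\le\beta m$, and assume \eqref{eq:nsp}. Run Algorithm~\ref{alg} from any $\ve x_0$ with parameters as in \eqref{eq:par}. Then
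\begin{equation}\label{eq:rate}
\E\|\ve x_k-\ve x\|^2\le2\big(1-(1-\delta)\rho\big)^k\|\ve x_0-\ve x\|^2\qquad\text{for all }k\ge0,
\end{equation}
and
\begin{equation}\label{eq:total}
\E\sum_{k=0}^\infty D_k\le K:=\frac{10^7}{\delta^2\eps^{12}}\cdot\frac{(h/\mu)^6}{(1-\delta)\rho}.
\end{equation}
Moreover, let $\ve z_l$ be the point reached after $l$ moves of either kind. For every $\xi\in(0,1)$, with probability at least $1-\xi$,
\begin{equation}\label{eq:whp}
\|\ve z_l-\ve x\|^2\le\tfrac2\xi\big(1-(1-\delta)\rho\big)^{\,l-K/\xi}\|\ve x_0-\ve x\|^2\qquad\text{for all }l\ge0.
\end{equation}
\end{theorem}

\begin{remark}
The largest admissible $\rho$ is $\min\{\rho_*,\beta\eps^2/16\}$. Since $\rho_*\le1/n$, it equals the oracle rate when $n\ge16/(\beta\eps^2)$. The expectations exclude no failure event. The bound $K$ does not involve $m$ or the values of $\ve c$, and no gap between small and large corruptions is assumed. By \eqref{eq:total}, almost surely all but finitely many iterations read exactly one row.
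\end{remark}

For sQRK the relevant quantities are
\[
\phi=\min_{|S|=(q-\beta)m}\ \min_{\ve z\ne\ve0}\frac{\|A_S\ve z\|^2}{\|A\ve z\|^2},\qquad
\omega=\frac{s}{(1-q)m-s+1}.
\]
Neither depends on $\alpha$, and $\phi$ depends on $A$ only through its column space.

\begin{theorem}\label{thm:sqrk}
Let $\ve x_k$ be the iterates of sQRK, with $q>\beta$.

(i) If $\alpha(1-q)\ge\beta$ and $\sqrt\omega+\omega<\phi$, then
\[
\E\|\ve x_k-\ve x\|^2\le(1-\lambda_{\rm s})^k\|\ve x_0-\ve x\|^2,\qquad
\lambda_{\rm s}=\Big(1-\frac{\sqrt\omega+\omega}{\phi}\Big)\frac{\sigma^2_{[(q-\beta)m]}}{qm}.
\]

(ii) If $\alpha(1-q)<\beta$ and $|C|=\beta m$, then $\inf_{k\ge1}\E\|\ve x_k-\ve x\|^2>0$.
\end{theorem}

The proofs in \cite{HNRS,Ste,HMR,CLNY} charge every corrupted row at every iteration. We instead charge each row once for the whole run. Under a shrinking threshold, the rescaled damage from a fixed corruption is a geometric series. The resulting finite budget also pays for all the auxiliary moves.

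For Lemmas~\ref{lem:track}--\ref{lem:proj}, assume the hypotheses of Theorem~\ref{thm:main}, fix a state $(\ve z,g)$, and let $\E$ average over the next row. Put
\[
v=\|\ve z-\ve x\|^2,\qquad \ve u=A(\ve z-\ve x),\qquad \bar u=\|\ve u\|_1/m.
\]
Then $r_i=u_i-c_i$, $u_i^2\le v$ and $\bar u\ge\mu\sqrt v$. Our potential is
\[
V=v+\frac\kappa\nu H,\qquad H=g^2+\theta^2\mu^4\frac{v^2}{g^2}\ \ge\ 2\theta\mu^2v.
\]
The two terms of $H$ penalize a tracker that is too large and one that is too small.

\begin{lemma}\label{lem:track}
The tracker satisfies
\[
\E\tilde g^2\le(1-2\nu)g^2+\frac{2\nu}{\eps}g\bar u,\qquad
\E\frac{v^2}{\tilde g^2}\le(1-\nu)\frac{v^2}{g^2}+\frac{30\nu}{\eps\mu^2}v.
\]
\end{lemma}

\begin{proof}
Let $F=\E y_i$. Using $y_i\le1$ on $C$ and $y_i\le\beta|u_i|/g$ on $G$ gives $F-p\le\beta(\bar u/g-\eps)$. Since $\eta\beta\eps=2\nu$, the first bound follows.

The function $y\mapsto(1+\eta(y-p))^{-1}$ is convex, so it lies below its chord on $[0,1]$. Hence
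\begin{equation}\label{eq:chord}
\E\frac{g^2}{\tilde g^2}\le\frac{1-F}{1-\eta p}+\frac{F}{1-\eta p+\eta}
\le1+\frac{\eta}{1-\eta p}\Big(p-\frac{F}{1+\eta}\Big).
\end{equation}

Suppose first that $g\le\bar u/3$, and let $\ell=(1-\eps)\bar u/(2\beta)\ge g/\beta$. By \eqref{eq:nsp}, the $s$ largest $|u_i|$ sum to at most $s\ell$. So the other $m-s$ are each at most $\ell$, and they sum to at least $(1+\eps)m\bar u/2$. As $|G|\ge m-s$,
\[
F\ge\frac1m\sum_{i\in G}\min\Big\{\frac{|u_i|}{\ell},1\Big\}\ge\frac{(1+\eps)\bar u}{2\ell}
\ge\beta(1+2\eps)\ge\beta(1+\eta)\Big(1+\frac{3\eps}{2}\Big).
\]
The right side of \eqref{eq:chord} is then at most $1-\eta\beta\eps/2=1-\nu$.

Suppose instead that $g>\bar u/3$. Then $v^2/g^2\le9v/\mu^2$. The right side of \eqref{eq:chord} is at most $1+\frac{24}{23}\eta p\le1+3\nu/\eps\le1-\nu+10\nu/(3\eps)$. The second bound follows in both cases.
\end{proof}

\begin{lemma}\label{lem:move}
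Consider a move that uses step $t_i$ when row $i$ is drawn, and let $\psi_i=(1+2\kappa)t_i^2-2t_iu_i$. Then
\[
\E V_+\le V+\E\psi_i+\kappa\Big(\frac2\eps g\bar u-g^2\Big)-\frac{3\kappa}{4}H.
\]
\end{lemma}

\begin{proof}
We have $v_+=v+t_i(t_i-2u_i)$ and $g_+^2=\tilde g^2+\nu t_i^2$. By the Cauchy--Schwarz inequality,
\[
\frac{v_+^2}{g_+^2}\le\frac{v^2}{\tilde g^2}+\frac{(t_i-2u_i)^2}{\nu}\le\frac{v^2}{\tilde g^2}+\frac{2t_i^2+8v}{\nu}.
\]
With Lemma~\ref{lem:track}, this gives
\[
\E H_+\le(1-\nu)H+\nu\Big(\frac2\eps g\bar u-g^2\Big)+\Big(\nu+\frac{2\theta^2\mu^4}{\nu}\Big)\E t_i^2
+\theta^2\mu^2v\Big(\frac{30\nu}{\eps}+\frac{8\mu^2}{\nu}\Big).
\]
Because $\mu\le\nu$, the coefficient of $\E t_i^2$ is at most $2\nu$ and the last bracket is at most $33\nu/\eps$. Because $\theta\mu^2v\le H/2$, the last term is at most $\frac{33}{140}\nu H\le\nu H/4$. Multiply by $\kappa/\nu$ and add $\E v_+$.
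\end{proof}

\begin{lemma}\label{lem:aux}
An auxiliary move satisfies $\E V_+\le V-\frac34\kappa H$.
\end{lemma}

\begin{proof}
By \eqref{eq:nsp}, $\E[\operatorname{sgn}(r_i)u_i]\ge(\|\ve u_G\|_1-\|\ve u_C\|_1)/m\ge\eps\bar u$. Also $(1+2\kappa)t_i^2\le2\kappa^2\eps^{-4}g^2\le\kappa g^2$. Thus $\E\psi_i\le-\kappa(\frac2\eps g\bar u-g^2)$, and Lemma~\ref{lem:move} applies.
\end{proof}

\begin{lemma}\label{lem:proj}
If $g\le\zeta\Gamma$, a projection move with threshold $\Gamma$ satisfies
\[
\E V_+\le(1-\lambda)V+J(\Gamma),\qquad J(\Gamma)=\frac2m\sum_{i\in C}c_i^2\,\one\{|c_i|\le2\Gamma\}.
\]
\end{lemma}

\begin{proof}
We bound $\psi_i$ in four cases.
\begin{itemize}
\item If $i\in G$ and $|u_i|\le\Gamma$, then $\psi_i=-(1-2\kappa)u_i^2$.
\item If $i\in G$ and $|u_i|>\Gamma$, then $\psi_i=0\le-(1-2\kappa)u_i^2+4u_i^2$.
\item If $i\in C$ and $|u_i|>\Gamma$, then $|t_i|\le|u_i|$, so $\psi_i\le4u_i^2$.
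\item If $i\in C$ and $|u_i|\le\Gamma$, then either $\psi_i=0$, or $t_i=u_i-c_i$ with $|c_i|\le2\Gamma$. In the second case $\psi_i=c_i^2-u_i^2+2\kappa(u_i-c_i)^2\le2c_i^2$.
\end{itemize}
With $Q=\|\ve u_G\|^2/m\ge\rho v$ and $T=\frac1m\sum_iu_i^2\one\{|u_i|>\Gamma\}$, we obtain
\[
\E\psi_i\le-(1-2\kappa)Q+4T+J(\Gamma).
\]

By \eqref{eq:par}, the entries with $|u_i|>h\sqrt v$ contribute at most $\delta\rho v/8$ to $T$. Every other entry counted in $T$ has $u_i^2\le u_i^4/\Gamma^2\le h^4\zeta^2v^2/g^2$. By the choice of $\zeta$,
\[
4T\le\frac{\delta\rho}{2}v+\frac\kappa4H.
\]
Next, \eqref{eq:nsp} gives $\bar u\le2\|\ve u_G\|_1/m\le2\sqrt Q$, so $\frac2\eps g\bar u-g^2\le\bar u^2/\eps^2\le4Q/\eps^2$. Since $2\kappa+4\kappa/\eps^2=\delta(\eps^4+2\eps^2)\le\delta/2$, Lemma~\ref{lem:move} yields
\[
\E V_+\le V-\Big(1-\frac\delta2\Big)Q+\frac{\delta\rho}{2}v-\frac\kappa2H+J(\Gamma)
\le V-\lambda v-\frac\nu2\cdot\frac\kappa\nu H+J(\Gamma).
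\]
The claim follows from $\lambda\le\nu/2$.
\end{proof}

\begin{lemma}\label{lem:budget}
Let $R_k=\sum_{j\ge k}(1-\lambda)^{-j-1}J(\Gamma_j)$. Then $R_0\le5\Gamma_0^2/\lambda$.
\end{lemma}

\begin{proof}
Since $(1-\lambda)^{-j}=\Gamma_0^2/\Gamma_j^2$,
\[
R_0=\frac{2\Gamma_0^2}{(1-\lambda)m}\sum_{i\in C}\sum_{j\ge0}\frac{c_i^2}{\Gamma_j^2}\,\one\Big\{\frac{c_i^2}{\Gamma_j^2}\le4\Big\}.
\]
For fixed $i$, the sequence $c_i^2/\Gamma_j^2$ grows with ratio $1/(1-\lambda)$. Its terms not exceeding $4$ therefore sum to at most $4/\lambda$. So $R_0\le8\beta\Gamma_0^2/(\lambda(1-\lambda))$. Finally, $\beta<1/2$ and $\lambda\le1/288$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Initialization.} Let $\ve u=A(\ve x_0-\ve x)$ and $v_0=\|\ve x_0-\ve x\|^2$. Comparison with any $m-s$ uncorrupted rows shows that $w\le\bar u$. The sum defining $w$ contains $|u_i|$ for all $i$ outside $C$ and outside the $s$ omitted rows. Applying \eqref{eq:nsp} to these two sets gives $w\ge\eps\bar u$. Hence
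\[
\eps\mu\sqrt{v_0}\le w\le\sqrt{v_0}.
\]
If $w=0$ then $\ve x_0=\ve x$, so assume $w>0$. The initial potential is
\[
V_0=v_0+\kappa w^2+\frac{\kappa\theta^2\mu^4v_0^2}{\nu^2w^2}\le(1+2\kappa)v_0.
\]
By \eqref{eq:par}, $\|\ve u\|^2/m\le h^2v_0+\rho v_0/8\le h^2v_0+\|\ve u\|^2/(8m)$. Thus $w^2\le\|\ve u\|^2/m\le\frac87h^2v_0$, and Lemma~\ref{lem:budget} gives $R_0\le5w^2/(9h^2)\le\frac{40}{63}v_0$. Altogether, $V_0+R_0\le2v_0$.

\emph{A supermartingale.} Let $V_l$ be the potential after $l$ moves, and let $k_l$ be the number of projection moves among them. Define
\[
M_l=(1-\lambda)^{-k_l}V_l+R_{k_l}+\chi\,(l-k_l),\qquad \chi=\tfrac34\kappa\zeta^2\Gamma_0^2.
\]
The past determines the type of the next move. If it is a projection move, Lemma~\ref{lem:proj} shows that the first term grows in expectation by at most $R_{k_l}-R_{k_l+1}$. If it is auxiliary, then $H\ge g^2>\zeta^2(1-\lambda)^{k_l}\Gamma_0^2$, and Lemma~\ref{lem:aux} shows that the first term falls in expectation by at least $\chi$. So $(M_l)$ is a nonnegative supermartingale with $M_0\le2v_0$.

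\emph{Conclusions.} We have $\Gamma_0^2\ge\lambda\eps^2\mu^2v_0/(9h^2)$ and $\kappa\theta\eps=\delta\eps^6/140$. Monotone convergence gives
\[
\E\lim_{l\to\infty}(l-k_l)\le\frac{2v_0}{\chi}\le\frac{384}{(\kappa\theta\eps)^2}\cdot\frac{(h/\mu)^6}{\lambda}\le K.
\]
This proves \eqref{eq:total} and shows that every inner loop ends almost surely. The stopping time $L=\min\{l:k_l=k\}$ is thus finite, and $\ve z_L=\ve x_k$. Optional stopping for nonnegative supermartingales gives $(1-\lambda)^{-k}\E\|\ve x_k-\ve x\|^2\le\E M_L\le2v_0$, which is \eqref{eq:rate}.

By Ville's maximal inequality, $\sup_lM_l\le2v_0/\xi$ with probability at least $1-\xi$. On this event, $V_l\le(2v_0/\xi)(1-\lambda)^{k_l}$ and $k_l\ge l-K/\xi$ for all $l$. This proves \eqref{eq:whp}.
\end{proof}

We turn to sQRK. The analysis in \cite{HMR} takes the worst case over the sample, whereas we average over it. Fix the current iterate $\ve z$, and let $\pi_i$ be the probability that row $i$ is accepted given that it is sampled. Row $i$ is used with probability $\frac Dm\cdot\frac{\pi_i}{qD}=\frac{\pi_i}{qm}$, so $\sum_i\pi_i=qm$.

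\begin{lemma}\label{lem:accept}
If $\alpha(1-q)\ge\beta$, then $\sum_{i\in C}\pi_ir_i^2\le\omega\|\ve u_G\|^2$.
\end{lemma}

\begin{proof}
Let $d=(1-q)D\ge s$ and fix $i\in C$. Number the other rows $1,\dots,m-1$ from largest to smallest absolute residual, with the algorithm's tie rule. Suppose $N$ uncorrupted rows rank above $i$. Then $Nr_i^2\le\|\ve u_G\|^2$, and at most $N+s-1$ rows rank above $i$ in total.

Given that $i$ is sampled, the rest of the sample is a uniform $(D-1)$-subset of $[m-1]$. Let $X$ be its $d$-th smallest element. Then
\[
\Prob(X=j)\propto\binom{j-1}{d-1}\binom{m-1-j}{D-1-d},\qquad \E X=\frac{dm}{D}=(1-q)m.
\]
Row $i$ is accepted only if at least $d$ sampled rows rank above it. So $\pi_i\le\Prob(Y\le N)$, where $Y=X-s+1\ge1$ and $\E Y=s/\omega$.

We now use a standard argument from reliability theory \cite{BP}. The mass function of $Y$ is log-concave on an interval, so its hazard rate is nondecreasing. Hence $\Prob(Y>N+j)\le\Prob(Y>N)\Prob(Y>j)$ for integers $j\ge0$. Summing over $j$ gives $\E Y\le N+\Prob(Y>N)\E Y$, that is, $\Prob(Y\le N)\le N/\E Y$. Therefore $\pi_ir_i^2\le\omega\|\ve u_G\|^2/s$. Sum over $i\in C$.
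\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrk}]
(i) Let $P$ be the sum of the $(q-\beta)m$ smallest $u_i^2$. The weights $\pi_i$, $i\in G$, lie in $[0,1]$ and total at least $(q-\beta)m$, so $\sum_{i\in G}\pi_iu_i^2\ge P$. Projecting onto row $i$ changes $v$ by $r_i^2-2r_iu_i$. By Lemma~\ref{lem:accept} and Cauchy--Schwarz, used as in \cite{Ste,HMR},
\[
qm\,(\E v_+-v)\le-P+\omega\|\ve u_G\|^2+2\sqrt\omega\,\|\ve u_G\|\|\ve u_C\|\le-P+(\omega+\sqrt\omega)\|\ve u\|^2.
\]
Now use $\|\ve u\|^2\le P/\phi$ and $P\ge\sigma^2_{[(q-\beta)m]}v$, and iterate.

(ii) Here $d=(1-q)D$ satisfies $d+1\le\min(s,D)$. A fixed set of $d+1$ corrupted rows lies in the sample with some probability $p_0>0$, independently of the past. At least one of them is then accepted. Projecting onto row $i$ gives $\langle\ve a_i,\ve x_{k+1}-\ve x\rangle=c_i$. Hence $\E\|\ve x_{k+1}-\ve x\|^2\ge p_0\min_{i\in C}c_i^2/(qD)$.
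\end{proof}

Part (ii) sharpens the obstruction for samples of at most $\beta m$ rows, noted in \cite{HMR} and \cite[Prop.~2.4]{CLNY}.

\section{Comparisons and Examples}

\subsection{Checking assumptions}
The mean of the $j$ smallest numbers in a list is nondecreasing in $j$. So $\sigma_{[j]}^2/j$ is nondecreasing, and therefore so is $\sigma_{[j]}^2/(j+s)$. It follows that $\lambda_{\rm HMR}$ and $\lambda_{\rm CLNY}$ are at most $\sigma^2_{[m-s]}/m\le\rho_*$. If $\lambda_{\rm HMR}>0$, it also follows that
\begin{equation}\label{eq:dom}
\lambda_{\rm HMR}\le\frac{\sigma^2_{[(q-\beta)m]}-\sigma_{\max}^2(2\sqrt{\omega_1}+\omega_1)}{qm}<\lambda_{\rm s},
\end{equation}
because $\omega<\omega_1\le\omega_\alpha$ and $\phi\ge\sigma^2_{[(q-\beta)m]}/\sigma_{\max}^2$. Thus Theorem~\ref{thm:sqrk} applies whenever the main theorem of \cite{HMR} does, with a strictly better rate.

Next, positivity of either \eqref{eq:hmr} or \eqref{eq:clny} implies
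\begin{equation}\label{eq:old}
\sigma^2_{[(q-\beta)m]}>2\sigma_{\max}^2\sqrt{\beta/(1-q)}.
\end{equation}
For \eqref{eq:hmr} use \eqref{eq:dom}, and for \eqref{eq:clny} note that $\beta<q/2$.

We claim that \eqref{eq:old} implies \eqref{eq:nsp} with $\eps=1/3$. Let $\ve u=A\ve z$ with $\|\ve z\|=1$, and let $|S|=s$. Let $\ell$ be the $(q-\beta)m$-th smallest $|u_i|$ outside $S$. At least $(1-q)m$ entries have magnitude $\ell$ or more, so $\ell\le\sigma_{\max}/\sqrt{(1-q)m}$. Also $\sigma^2_{[(q-\beta)m]}\le\ell\|\ve u_{S^c}\|_1$. Hence $\|\ve u_{S^c}\|_1\ge2\sigma_{\max}\sqrt{\beta m}\ge2\|\ve u_S\|_1$, as claimed.

The converse fails. Take $m/2$ copies of each of the rows $(\cos\vartheta,\pm\sin\vartheta)$, with $0<\vartheta<\pi/2$. Then \eqref{eq:nsp} holds with $\beta=1/6$ and $\eps=1/3$ for every $\vartheta$, while \eqref{eq:old} fails for small $\vartheta$.

\subsection{Gaussian rows}
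Let the rows be independent and uniform on the sphere, with $n\to\infty$ and $m/n\to\infty$. Let $Z$ be standard normal. Fix $\delta$ and
\[
\beta<\Prob\big(|Z|>\sqrt{2\ln2}\big)\approx0.239,
\]
which is the $\ell_1$ decoding threshold of \cite{DMT}. Define $t_\beta$ by $\Prob(|Z|>t_\beta)=\beta$, and put $W_i=\sqrt n\langle\ve a_i,\ve z\rangle$.

We use the standard fact that $\frac1m\sum_if(W_i)\to\E f(Z)$ in probability, uniformly over unit $\ve z$, when $f$ is Lipschitz or $f(t)=t^2$. The first case follows from symmetrization and contraction \cite{LT}, and the second from singular value bounds for subgaussian matrices \cite{Ver}. For all $|S|\le\beta m$ and any fixed $L>0$,
\begin{align*}
\tfrac1m\textstyle\sum_{i\in S}|W_i|&\le\beta t_\beta+\tfrac1m\textstyle\sum_i(|W_i|-t_\beta)_+\ \to\ e^{-t_\beta^2/2}\,\E|Z|<\tfrac12\E|Z|,\\
\tfrac1m\textstyle\sum_{i\notin S}W_i^2&\ge\tfrac1m\textstyle\sum_i\min(W_i^2,t_\beta^2)-\beta t_\beta^2\ \to\ \E[Z^2;|Z|\le t_\beta],\\
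\tfrac1m\textstyle\sum_iW_i^2\one\{|W_i|>2L\}&\le\tfrac{4}{3m}\textstyle\sum_i\big(W_i^2-\min(W_i^2,L^2)\big)\ \to\ \tfrac43\E(Z^2-L^2)_+.
\end{align*}
With probability tending to one, \eqref{eq:nsp} and \eqref{eq:par} therefore hold for all $\ve c$ at once, with constant $\eps$, $\rho\asymp1/n$ and $h\asymp\mu\asymp n^{-1/2}$. Thus $K=O_{\beta,\delta}(n)$: \emph{the entire infinite run uses $O(n)$ auxiliary rows in expectation}.

If the support $C$ is chosen independently of $A$, one may take $\rho=(1-\beta-o(1))/n$, whatever the corruption values. In comparison, $\frac nm\sigma^2_{[\gamma m]}\to\E[Z^2;|Z|\le t_{1-\gamma}]\asymp\gamma^3$ for fixed $\gamma\in(0,1)$. So $\lambda_{\rm CLNY}\le(0.036+o(1))/n$ for every $q$ and $\beta$. For fixed $q$, the bound \eqref{eq:hmr} requires $\alpha\gtrsim\beta^{1/7}$ and gives a rate $O(\alpha^2/n)$. For small $\beta$, Theorem~\ref{thm:sqrk} gives the same algorithm a rate of order $1/n$ down to $\alpha=\beta/(1-q)$.

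\subsection{The initial pass}
The first line of Algorithm~\ref{alg} reads all $m$ rows once. For a guarantee like \eqref{eq:rate}, this is optimal up to a factor $1/\beta$. Suppose that on some input a method returns $\ve x_k\ne\ve x_0$ with positive probability after reading at most $\beta m$ entries of $\hat{\ve b}$. Then this happens for one particular set $S$ of entries. Replace the entries outside $S$ by those of $A\ve x_0$. The new input has solution $\ve x_0$ and at most $\beta m$ corruptions, but the method still moves with positive probability. This contradicts \eqref{eq:rate}.

The pass can be skipped if a rough scale is known. Let $w$ be any number within a factor $B\ge1$ of $\|A(\ve x_0-\ve x)\|_1/m$. The initialization step of the proof then gives $M_0\le2B^2v_0$ and $\Gamma_0^2\ge\lambda\mu^2v_0/(3hB)^2$. So \eqref{eq:rate} and \eqref{eq:total} hold with extra factors $B^2$ and $B^4$, respectively.

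\section{Conclusion and Future Directions}
We have shown that fixed sparse corruptions need not add to the long-run cost of a Kaczmarz iteration. Under the null space property, one initial pass and finitely many auxiliary rows give linear convergence in expectation, at nearly the oracle rate when $n\ge16/(\beta\eps^2)$. For unmodified sQRK, the sampling threshold is exactly $\alpha=\beta/(1-q)$, and from there on our guarantee does not depend on $\alpha$.

The constant in \eqref{eq:total} is very large, and we make no claim about practical performance. It would be useful to reduce it, to learn $\rho$, $\mu$ and $h$ during the run, and to remove the cap on $\rho$. Lemma~\ref{lem:budget} uses that $\ve c$ is fixed, so our argument does not give the oracle rate for corruptions that change over time.

\begin{thebibliography}{99}
\bibitem{SV} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol. 15, 2009.
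\bibitem{HNRS} J. Haddock, D. Needell, E. Rebrova, and W. Swartworth, ``Quantile-based iterative methods for corrupted systems of linear equations,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 43, 2022.
\bibitem{Ste} S. Steinerberger, ``Quantile-based random Kaczmarz for corrupted linear systems of equations,'' \emph{Inf. Inference}, vol. 12, 2023.
\bibitem{HMR} J. Haddock, A. Ma, and E. Rebrova, ``On subsampled quantile randomized Kaczmarz,'' arXiv:2308.07987.
\bibitem{CCMW} J.-F. Cai, J. Chen, A. Ma, and T. Wu, ``On the subsample size of quantile-based randomized Kaczmarz,'' arXiv:2507.15185.
\bibitem{stream} E. Battaglia, J.-F. Cai, J. Chen, A. Ma, D. Needell, and T. Wu, ``Quantile randomized Kaczmarz for streaming linear systems with Massart noise,'' arXiv:2608.27968.
\bibitem{QkL} J. Haddock, A. Ma, and E. Rebrova, ``Quantile-based loss filtering for outlier-robust stochastic gradient descent,'' arXiv:2609.13040.
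\bibitem{CLNY} J. Chen, J. Liu, D. Needell, and M. Yuan, ``Quantile randomized Kaczmarz with logarithmic subsample size and infinite-horizon convergence,'' arXiv:2612.37943.
\bibitem{SHR} S. Shvaiko, L. Huang, and E. Rebrova, ``Quantile randomized Kaczmarz algorithm with whitelist trust mechanism,'' arXiv:2602.12483.
\bibitem{weighted} J. Chen, Z. Cheng, Y. He, A. Kryshchenko, J. T. Chi, A. Ma, and J. Haddock, ``Weighted randomized Kaczmarz for sparsely corrupted linear systems,'' arXiv:2611.03889.
\bibitem{XLY} Y. Xu, Q. Lin, and T. Yang, ``Accelerate stochastic subgradient method by leveraging local growth condition,'' arXiv:1607.01027.
\bibitem{DDC} D. Davis, D. Drusvyatskiy, and V. Charisopoulos, ``Stochastic algorithms with geometric step decay converge linearly on sharp functions,'' arXiv:1907.09547.
\bibitem{JNR} H. Jeong, D. Needell, and E. Rebrova, ``Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions,'' arXiv:2403.01204.
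\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{YH} A. Yazidi and H. Hammer, ``Multiplicative update methods for incremental quantile estimation,'' \emph{IEEE Trans. Cybern.}, vol. 49, 2019.
\bibitem{Gof} J.-L. Goffin, ``On convergence rates of subgradient optimization methods,'' \emph{Math. Program.}, vol. 13, 1977.
\bibitem{NNSAJ} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, ``Non-convex robust PCA,'' in \emph{Proc. NIPS}, 2014.
\bibitem{BP} R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
\bibitem{DMT} C. Dwork, F. McSherry, and K. Talwar, ``The price of privacy and the limits of LP decoding,'' in \emph{Proc. STOC}, 2007.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
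\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
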